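# Attack-Surface Minimization over Activation Functions Is Uncomputable: A Worst-Case Limit on Activation Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—How far can a new activation function lower the sensitivity of a frozen network, if it must keep the old values at the data's pre-activations? A recent variational theory minimizes a product-of-norms certificate $C$ for the first-order attack surface, obtains the piecewise-linear interpolant, and leaves the exact problem open. We show that the exact problem, posed on a ball around the data, is uncomputable. For ReLU and every large integer $R$ we construct rational networks with two hidden layers, one input and one data point, differing only in two biases, whose least attack surface is either $1$ or exactly $C=R+1$. Which case holds is undecidable. For GELU, tanh and the sigmoid the same is true with the bounds $\varepsilon C$ and $(1-\varepsilon)C$. On these networks no computable function bounds the number of spline pieces that a near-optimal activation needs. For ReLU networks it is also undecidable whether a data-preserving activation can remove all adversarial examples in the ball, and the infimum cannot be approximated within any constant factor even over smooth monotone activations that stay within $\varepsilon$ of ReLU and have slope at most $1+\varepsilon$.**

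***Index Terms*—activation functions, adversarial robustness, extremal splines, perceptual measures, undecidability, counter machines**

## I. Introduction

A recent paper [2] studies activation design with the weights held fixed. It measures sensitivity by the *attack surface*, the total variation of the measure that represents the network's first-order response to a change of activation. This is at most a product of weight norms and slopes. Among activations that agree with the original at the data's pre-activations, the piecewise-linear interpolant minimizes that bound; call the minimum $C$. The minimization of the attack surface itself is left open, with the expectation that its solution lies between the piecewise-linear interpolant and a perfect spline [2, §V and §VIII].

We determine how much an algorithm can gain, in the worst case, by passing from the bound to the exact problem. Write $A^\star$ for the least attack surface over a ball of inputs around the data. We build ReLU networks $\mathcal N_0,\mathcal N_1,\dots$ of one fixed architecture such that

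$$A^\star(\mathcal N_n)=\begin{cases}1&\text{if a universal machine accepts } n,\\ C&\text{otherwise,}\end{cases}\qquad(1)$$

where $C$ can be made as large as we like. In the second case the interpolant of [2] is exactly optimal. In the first case its guarantee is off by the factor $C$. No algorithm separates the two.

*a) Contributions:* All networks below have two hidden layers, a scalar input, several outputs, rational parameters and one data point.

1) **Computation inside an activation (§III).** We express acceptance by a counter machine as finitely many linear inequalities between affine reparametrizations of one function of one variable (Proposition 6).
2) **The certificate is the worst-case limit (§IV).** We prove (1). For nonconstant, Lipschitz, piecewise $C^1$ base activations whose slope vanishes at $-\infty$, we prove it up to $\varepsilon C$ (Theorem 7). The depth is minimal, since with one hidden layer the attack surface does not depend on the activation.
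3) **No effective representer theorem (§IV).** On these networks, the slope, curvature and number of pieces needed by near-optimal activations exceed every computable bound (Theorem 8). For ReLU, the same networks make the removal of adversarial examples undecidable (Corollary 9).
4) **Slope constraints do not help (§V).** For ReLU, no constant-factor approximation exists even over smooth monotone activations that are uniformly close to ReLU and have nearly the least possible slope (Theorem 11).

*b) Relation to prior work:* The problem and the certificate come from [2]. The closest positive results are the representer theorems of Unser [15] and Aziznejad et al. [3]. The latter penalize an upper bound on the Lipschitz constant during training and obtain linear splines with at most one knot per sample. For frozen weights and the exact objective, Theorem 8 excludes every computable knot count.

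Computing the Lipschitz constant of a ReLU network is NP-hard [16] and conditionally hard to approximate [9]. Training is $\exists\mathbb R$-complete [1], as is verification under parameter faults [17]. These problems have finitely many real unknowns and are decidable. Training is known to be undecidable with sinusoidal activations [8], and optimizers can fail to be computable when real inputs are supplied through approximations [6], [10]. Here the base activation can be ReLU, the input is an exact list of rationals, and the optimal *value* is inapproximable.

Two devices are borrowed. Storing two counters in prime exponents is due to Minsky [12], and real-valued versions of that encoding are standard for weighted timed games [4], [5], where inapproximability is also known [7]. Storing several functions in disjoint pieces of one activation goes back to Maiorov and Pinkus [11]. What is added here is a linear system with both a large-margin solution and a small-slope solution, and networks that convert its solvability into attack surface.

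*c) Organization:* §II states the problem and §III builds the inequalities. §IV and §V contain the lower bounds, and §VI discusses their scope. All proofs are in Appendix A.

## II. Preliminaries

For an input $t\in\mathbb R$ let

$$z_1=W_1t+b_1,\qquad z_2=W_2\,\sigma(z_1)+b_2,\qquad F_\sigma(t)=W_3\,\sigma(z_2)+b_3.\qquad(2)$$

As in [2], the *perceptual measure* in the output direction $v$ is

$$\mu_{t,v}=\sum_{\ell=1}^2\sum_j\lambda_\ell^j\,\delta_{z_\ell^j(t)},\qquad \lambda_2=W_3^\top v,\qquad \lambda_1=W_2^\top\operatorname{diag}(\sigma'(z_2))\,\lambda_2.\qquad(3)$$

With a single hidden layer, neither the atoms nor their weights would involve $\sigma$.

The data set is the point $t=0$. Given a base activation $\sigma_0$, let $\mathcal Z$ be the set of pre-activations at $t=0$ under $\sigma_0$. The *behavior class* $\mathcal B(\sigma_0)$ consists of the locally Lipschitz functions equal to $\sigma_0$ on $\mathcal Z$. All its members give the same forward pass at $t=0$. We call $\sigma$ *faithful* if it equals $\sigma_0$ on a neighborhood of $\mathcal Z$. A faithful activation therefore also has the gradient fidelity considered in [2].

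The exact extremal problem requires a set of attacked inputs, which [2] does not fix. We take the unit ball around the data point:

$$A(\sigma):=\operatorname*{ess\,sup}_{|t|\le1}\ \max_{\|v\|_1\le1}\|\mu_{t,v}\|_{\mathrm{TV}},\qquad A^\star:=\inf_{\sigma\in\mathcal B(\sigma_0)}A(\sigma).\qquad(4)$$

At each point where $\sigma$ has no derivative, $\sigma'$ is given a fixed value. Our lower bounds hold for every such assignment, and our constructions meet their upper bounds at every input. The results thus also hold with a supremum in (4).

Let $s^\star$ be the largest absolute divided difference of $\sigma_0$ between consecutive points of $\mathcal Z$, and let $\|W\|_\infty$ be the largest absolute row sum.

**Proposition 1** (The certificate; [2, Prop. 13, Thm. 14, Rem. 15])**.** *Let $\sigma_{\mathrm{PL}}$ be the piecewise-linear interpolant of $\sigma_0$ on $\mathcal Z$, extended by constants, with right derivatives at its corners. Then*

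$$A^\star\le A(\sigma_{\mathrm{PL}})\le C:=\|W_3\|_\infty\big(1+s^\star\|W_2\|_\infty\big).$$

**Assumption 2.** $\sigma_0$ is Lipschitz with best constant $s_0>0$, is $C^1$ outside a finite set, and satisfies $\sigma_0'(y)\to0$ as $y\to-\infty$.

This covers ReLU, GELU, softplus, tanh and the sigmoid. We call $\sigma_0$ a *ramp* if it is also constant on a left half-line and affine with slope $s_0$ on some interval. ReLU is a ramp. So is a slightly mollified hard tanh, which is smooth and bounded.

A two-counter machine has instructions of two kinds: "increment a counter and jump", and "if a counter is zero, jump; otherwise decrement it and jump". On input $n\ge0$ it starts in state $q_0$ with counters $(n,0)$.

**Lemma 3** (A universal machine; [12], [13])**.** *There is a two-counter machine with halting states $\mathrm{acc}$ and $\mathrm{rej}$ that enters $\mathrm{rej}$ only with both counters zero and has the following properties. Its set $\mathsf{Acc}$ of accepted inputs is complete among recursively enumerable (r.e.) sets. No decidable set contains $\mathsf{Acc}$ and is disjoint from its set $\mathsf{Rej}$ of rejected inputs.*

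We fix this machine and write $T(n)$ for its running time.

## III. Computation Inside an Activation

### A. A linear system for acceptance

Encode the counters $(i,j)$ as $x=2^{-i}3^{-j}$. For each nonempty $S\subseteq\{2,3\}$, let $G_S$ be the set of numbers $1/N$, where $N\ge1$ is an integer with all its prime factors in $S$. A *transition* $(q,q',r,S)$ is enabled at the configuration $(q,x)$ if $rx\in G_S$, and then leads to $(q',rx)$. For the counter with prime $p$:

- an increment has $r=1/p$ and $S=\{2,3\}$;
- a decrement has $r=p$ and $S=\{2,3\}$;
- a jump on zero has $r=1$ and $S=\{2,3\}\setminus\{p\}$.

Exactly one transition is enabled at each non-halting configuration. Write $(q_k,x_k)$ for the run on input $n$, so that $x_0=2^{-n}$.

Take one unknown function $d_q$ for each state and one unknown $d_S$ for each $S$. Put $\Lambda=128$. The *rules* are the expressions

$$d_S(x/p)-\tfrac1p\,d_S(x)\qquad(p\in S),\qquad(5)$$

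$$d_{q'}(rx)-\Lambda\,d_q(x)-\Lambda\,d_S(rx)\qquad\big((q,q',r,S)\text{ a transition}\big),\qquad(6)$$

and the *point conditions* are

$$d_{q_0}(2^{-n}),\qquad d_S(1)\ \ \text{for each }S,\qquad \tfrac12-d_{\mathrm{rej}}(1).\qquad(7)$$

The tuple $d$ has *margin $\eta$ on $Y$* if (5) and (6) are at most $-\eta$ for all $x\in Y$, and every expression in (7) is at most $-\eta$. Rule (5) keeps $d_S$ nonpositive on $G_S$. Rule (6) then carries a negative value along the run and amplifies it.

**Lemma 4** (A solution follows the run)**.** *Suppose $d$ has margin $\eta\ge0$ on $[0,1]$. Then $d_{q_k}(x_k)\le-\eta\Lambda^k$ throughout the run, and $n\notin\mathsf{Rej}$. If moreover $\eta>0$ and $d$ is bounded on $[0,1]$, then $n\in\mathsf{Acc}$.*

Define the *rest values* $c_q=4$ and $c_S=-1$.

**Lemma 5** (Two solutions)**.** *Let $n\in\mathsf{Acc}$. There are two tuples, both equal to the rest values on $(-\infty,-1]$: (i) a Lipschitz tuple with margin $\frac12$ on $\mathbb R$; (ii) a $4$-Lipschitz tuple with some positive margin on $\mathbb R$.*

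The first solution is used in §IV and the second in §V.

### B. Folding the system into one function

Number the unknowns $\iota=1,\dots,K$, put $X=100(K+1)$, and fix a rational $\gamma\in(0,1]$. For a continuous $u$ on $[-X,X]$ with $u(0)=0$, define

$$D_u(\xi)=\frac{u(\xi)+u(-\xi)}{\gamma},\qquad d^u_\iota(x)=c_\iota+D_u(100\iota+x)\quad(-27\le x\le9),$$

$$\psi_u(t)=15\,u\big(t-\tfrac23\big)+D_u\big(t-\tfrac23\big),\qquad x(t)=6t-3.$$

The *rows* $E_j[u](t)$, for $|t|\le1$, are the rules (5) and (6) for $d^u$ at $x=x(t)$, together with

$$d^u_{q_0}\big(x(t)-1+2^{-n}\big)+\psi_u(t),\qquad d^u_S(x(t))+\psi_u(t),\qquad \tfrac12-d^u_{\mathrm{rej}}(x(t))+\psi_u(t).\qquad(8)$$

At $t=\frac23$ we have $x(t)=1$ and $\psi_u(t)=0$, so (8) reduces to (7). At other inputs a suitable $u$ makes $\psi_u$ negative, which relaxes these rows.

After like terms are collected, each row has the form

$$E_j[u](t)=a_{j0}+\sum_{i\ge1}a_{ji}\,u(\ell_{ji}(t)).\qquad(9)$$

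The coefficients are rational and independent of $n$. For each $j$, the $\ell_{ji}$ are distinct nonconstant rational affine maps from $[-1,1]$ into $(-X,X)$. Only two of them depend on $n$, through their constant terms.

The data point will fix $u$ on the set $P=\{0\}\cup\{\ell_{ji}(0)\}$. Call $\varphi\in C_c^\infty(-X,X)$ *admissible* if it vanishes near $P$.

**Proposition 6** (The folded system)**.**

*(i) $E_j[\mathrm{id}](0)\le-\frac12$ for all $j$, and $\psi_{\mathrm{id}}(0)=-10$.*

*(ii) If all rows $E_j[u]$ are at most $-\eta$ on $[\frac12,\frac23]$, then $d^u$ has margin $\eta$ on $[0,1]$.*

*(iii) If $n\in\mathsf{Acc}$, some admissible $\varphi$ satisfies $E_j[\mathrm{id}+\varphi]\le-\frac38$ on $[-1,1]$ for all $j$.*

*(iv) If $n\in\mathsf{Acc}$, there is $\eta>0$ such that for every $\zeta>0$ some admissible $\varphi$ with $|\varphi'|\le39\gamma$ satisfies, on $[-1,1]$ and for all $j$,*

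$$E_j[\mathrm{id}+\varphi]\le-\eta,\qquad -250\le\psi_{\mathrm{id}+\varphi}\le\zeta.$$

## IV. The Exact Extremal Problem

By (9), each row can serve as a second-layer pre-activation. If all rows stay sufficiently negative, the second layer remains in the flat tail of $\sigma_0$. If one does not, its neuron crosses a gap between two points of $\mathcal Z$. Every member of the behavior class has the same mean slope on that gap, so none can avoid a steep point.

A *two-bias family* is a sequence $(\mathcal N_n)_{n\ge0}$ of networks (2) with rational parameters that differ only in two first-layer biases, each a fixed rational affine function of $2^{-n}$. In particular, $n\mapsto\mathcal N_n$ is computable.

**Theorem 7** (The dichotomy)**.** *Let $\sigma_0$ satisfy Assumption 2 and let $0<\varepsilon<1$. For every sufficiently large integer $R$ there is a two-bias family with $\|W_2\|_\infty=R$ and $W_3=I$ such that:*

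*(i) if $n\in\mathsf{Acc}$, some faithful $\sigma\in\sigma_0+C_c^\infty(\mathbb R)$ has $A(\sigma)\le\varepsilon C$;*

*(ii) if $n\notin\mathsf{Acc}$, every $\sigma\in\mathcal B(\sigma_0)$ has $A(\sigma)\ge(1-\varepsilon)C$.*

*If $\sigma_0$ is a ramp, then moreover $C=1+Rs_0$, with $A^\star=A(\sigma)=1$ in case (i) and $A^\star=C$ in case (ii).*

Hence no algorithm approximates $A^\star$ within any constant factor, with or without gradient fidelity.

Fix the family constructed in the proof. Call $\sigma\in\mathcal B(\sigma_0)$ *improving* if $A(\sigma)<(1-\varepsilon)C$; for a ramp we ask only that $A(\sigma)<C$.

**Theorem 8** (The cost of improving)**.** *There are $c>0$ and a compact interval $J$ inside the convex hull of $\mathcal Z$, both independent of $n$, with the following properties.*

*(i) For $n\in\mathsf{Acc}$ and every improving $\sigma$, each of $\|\sigma\|_{L^\infty(J)}$, $\|\sigma'\|_{L^\infty(J)}$ and $\|\sigma''\|_{L^\infty(J)}$ is at least $c\cdot128^{T(n)}$. The last norm is read as infinite if $\sigma\notin W^{2,\infty}(J)$.*

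*(ii) For every computable $k:\mathbb N\to\mathbb N$ there are infinitely many $n\in\mathsf{Acc}$ for which no improving $\sigma$ is piecewise polynomial on $J$ with at most $k(n)$ pieces of degree at most $k(n)$.*

Consider any algorithm that halts on every $\mathcal N_n$ and returns a polynomial spline in $\mathcal B(\sigma_0)$. For a ramp, part (ii) gives infinitely many instances on which its output has attack surface at least $C$ while the optimum is $1$. The guarantee of Proposition 1 is therefore the best worst-case guarantee available to such algorithms.

Part (i) addresses the structure expected in [2]. The piecewise-linear interpolant has slope at most $s_0$. When $\sigma_0''$ is bounded, the least-curvature perfect spline has curvature at most $\|\sigma_0''\|_\infty$. Once $T(n)$ is large, no activation obeying either bound is improving, although the size of $\mathcal Z$ stays bounded.

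The obstruction also applies to the network's actual decisions.

**Corollary 9** (Adversarial examples)**.** *For $\sigma_0=\mathrm{ReLU}$ there is a two-bias family with logits $(1,0,\dots,0)$ at $t=0$ such that:*

*(i) if $n\in\mathsf{Acc}$, some faithful $\sigma$ makes $F_\sigma$ constant on $[-1,1]$;*

*(ii) if $n\notin\mathsf{Acc}$, then for every $\sigma\in\mathcal B(\sigma_0)$ there is an input in $[-1,1]$ at which the first logit is $1$ and another logit is $3$.*

In particular, the least Lipschitz constant of $F_\sigma$ on $[-1,1]$ over the behavior class is either $0$ or at least $3$, and one cannot decide which. Over linear splines, the lower bound has a matching upper bound.

**Corollary 10** (Exact complexity)**.** *For rational ReLU networks (2), consider whether some piecewise-linear $\sigma\in\mathcal B(\mathrm{ReLU})$ with finitely many pieces has $A(\sigma)<C$, with right derivatives taken at corners. This problem is r.e.-complete.*

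## V. Monotone Activations Near ReLU

The improving activations of §IV are very steep when $T(n)$ is large. One might hope that a slope bound restores computability, since it makes the class compact for locally uniform convergence. However, $A$ is not continuous in that topology, and the problem remains uncomputable.

Call $\sigma$ *$\varepsilon$-tame* if it is faithful to ReLU, is $C^\infty$, and satisfies

$$0\le\sigma'\le1+\varepsilon,\qquad\|\sigma-\mathrm{ReLU}\|_\infty\le\varepsilon.$$

**Theorem 11** (Inapproximability under shape constraints)**.** *Let $\sigma_0=\mathrm{ReLU}$, $0<\varepsilon<1$, and let $R\ge1$ be an integer. There is a two-bias family with $s^\star=1$ and $R+1\le C\le R+2$ such that:*

*(i) if $n\in\mathsf{Acc}$, some $\varepsilon$-tame $\sigma$ has $A(\sigma)\le1+\varepsilon$;*

*(ii) if $n\in\mathsf{Rej}$, every $\sigma\in\mathcal B(\sigma_0)$ has $A(\sigma)\ge R/5$.*

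*Consequently, no algorithm approximates within a constant factor the infimum of $A$ over the $\varepsilon$-tame activations, or over any class between them and $\mathcal B(\sigma_0)$.*

The activations in (i) are within a factor $1+\varepsilon$ of the least slope $s^\star$, so they nearly solve the extremal problem of [2]. Choosing well among such near-solutions is already uncomputable.

The proof uses the second solution of Lemma 5, whose margin may be extremely small. One extra output forces any activation with small attack surface to have slope near $1$ immediately to the right of $0$. A positive row is then detected however small it is.

## VI. Discussion

*a) What the bounds establish:* The theorems of [2] solve a surrogate problem in closed form. For ramps, their guarantee can be off by an arbitrary factor, yet no spline-producing algorithm has a better one in the worst case. With ReLU as the base, the exact problem goes from trivial at one hidden layer to undecidable at two. Neither gradient fidelity nor monotonicity with a slope bound removes the obstruction.

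*b) Limitations:* The networks are constructed, not trained. They use constant neurons and exact relations between weights, and nothing is claimed for generic weights. Their width is proportional to the size of the machine in Lemma 3, which we have not optimized. The lower bounds use only inputs in $[0,\frac23]$, so the proofs cover every attack radius in $[\frac23,1]$, but they do not treat unbounded attack sets. Theorem 11 is proved only for ReLU, and its constant $\frac15$ may not be optimal. We do not determine whether a prescribed bound on $\|\sigma''\|_\infty$ makes the problem computable.

## Appendix A: Proofs

*Proof of Lemma 3.* For every partial computable $f$ there is a two-counter machine that, started at $(2^k,0)$, halts exactly when $f(k)$ is defined, and then holds $2^{f(k)}$ in its first counter [12, Ch. 14]. Let $f(k)$ be the output of the $k$th program on input $k$. Append instructions that go to $\mathrm{acc}$ if the first counter equals $1$, and otherwise empty both counters and go to $\mathrm{rej}$. The set $\{k:f(k)=0\}$ is r.e.-complete and is recursively inseparable from $\{k:f(k)=1\}$ [13]. The map $k\mapsto2^k$ transfers both properties. □

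*Proof of Lemma 4.* Induction using $d_S(1)\le0$ and (5) gives $d_S\le0$ on $G_S$. The transition taken at step $k$ has $rx_k\in G_S$, so (6) gives

$$d_{q_{k+1}}(x_{k+1})\le\Lambda\,d_{q_k}(x_k).$$

Since $d_{q_0}(x_0)\le-\eta$, the estimate follows. A rejecting run ends at $(\mathrm{rej},1)$ and gives $d_{\mathrm{rej}}(1)\le0$, contrary to (7). If $\eta>0$, an infinite run makes $d$ unbounded on $[0,1]$. □

*Proof of Lemma 5.* Let $g_S(x)$ be the distance from $x$ to the closed set $G_S\cup(-\infty,0]$. Division by $p\in S$ maps this set into itself, so

$$g_S(x/p)\le g_S(x)/p.\qquad(10)$$

If a transition $(q,q',r,S)$ is disabled at a configuration $(q,y)$, then

$$g_S(ry)\ge y^2/2.\qquad(11)$$

To see this, write $y=1/N$. Increments are always enabled, so $r\in\{1,2,3\}$. A point $1/N'\in G_S$ with $N'\le2N$ differs from $r/N$, and hence is at distance at least $1/(NN')\ge y^2/2$ from it. All other points of $G_S\cup(-\infty,0]$ lie below $y/2$, while $ry\ge y$.

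*(i)* Let $B(y)=\max(0,1-|y-1|/h)$ with $0<h<1$, and put

$$e_S(x)=Mg_S(x)-1,\qquad e_q(x)=4-5\sum_{k:\,q_k=q}\Lambda^kB(x/x_k).$$

The constants $h$ and $M>0$ are chosen below. The run is finite, so these functions are Lipschitz. They equal the rest values for $x\le0$.

By (10), rule (5) is at most $-1+1/p\le-\frac12$. The three kinds of point conditions are at most $-1$, $-1$ and $-\frac72$. Rule (6) equals

$$4-3\Lambda-\Lambda Mg_S(rx)+5\sum_{k:\,q_k=q}\Lambda^{k+1}B(x/x_k)-5\sum_{k:\,q_k=q'}\Lambda^kB(rx/x_k).$$

Consider term $k$ of the first sum. If the transition is enabled at $(q,x_k)$, then $q_{k+1}=q'$ and $x_{k+1}=rx_k$, so term $k+1$ of the second sum cancels it. Otherwise (11) shows that, for small $h$, $g_S(rx)$ has a positive lower bound on the support of term $k$.

There are finitely many terms and transitions. We can therefore choose $h$ small and then $M$ large, so that $\Lambda Mg_S(rx)$ dominates the sum of the uncancelled positive terms. Then (6) is at most $4-3\Lambda<-\frac12$.

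*(ii)* Let $Y_q=\{x_k:q_k=q\}$. For $x\ge0$ put

$$f_S(x)=g_S(x),\qquad f_q(x)=\min\{\operatorname{dist}(x,Y_q),\,x^2,\,1\},$$

with $\operatorname{dist}(x,\emptyset)=\infty$. These functions are $2$-Lipschitz and vanish at $0$. We claim that $f$ has margin $0$ on $[0,\infty)$. Rule (5) is (10). The point conditions equal $0$, $0$ and $-\frac12$, because $Y_{\mathrm{rej}}$ is empty.

For (6), suppose first that $f_q(x)=\min(x^2,1)$. Then $f_{q'}(rx)\le9f_q(x)$, since $r\le3$. Otherwise $f_q(x)=|x-y|=:\varrho\le1$ for some $y\in Y_q$. If the transition is enabled at $(q,y)$, then $ry\in Y_{q'}$ and $f_{q'}(rx)\le3\varrho$. If it is disabled, (11) gives $y^2\le2g_S(rx)+6\varrho$, and so

$$f_{q'}(rx)\le9x^2\le18y^2+18\varrho^2\le36\,g_S(rx)+126\,\varrho.$$

In every case $f_{q'}(rx)\le\Lambda f_q(x)+\Lambda f_S(rx)$, which proves the claim.

Choose $\theta\in(0,1]$ such that $\theta e$ is $2$-Lipschitz. Let $\omega(x)=\min(1,\theta+|x|)$ and define

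$$d_\iota(x)=\begin{cases}f_\iota(x)+\theta e_\iota(x),&x\ge0,\\ c_\iota\,\omega(x),&x\le0.\end{cases}$$

The two formulas agree at $0$. The tuple is $4$-Lipschitz and takes the rest values for $x\le-1$.

For $x\ge0$ the rules are at most $-\theta/2$ by linearity, and so are the first two kinds of point conditions. The last point condition equals $-\frac12-4\theta$. For $x\le0$, rule (5) equals

$$\omega(x)/p-\omega(x/p)\le-\theta(1-1/p)\le-\theta/2.$$

Since $\omega(rx)\le3\omega(x)$, rule (6) equals

$$4\omega(rx)-\Lambda\big(4\omega(x)-\omega(rx)\big)\le(12-\Lambda)\,\omega(x)\le-\theta.$$

Thus $d$ has margin $\theta/2$ on $\mathbb R$. □

*Proof of Proposition 6.* (i) For $u=\mathrm{id}$ we have $d^u_\iota=c_\iota$ and $\psi_u(0)=-10$. At $t=0$ the rules equal $-1+1/p$ or $4-3\Lambda$, and the rows (8) are at most $-6$.

(ii) The map $x(t)$ sends $[\frac12,\frac23]$ onto $[0,1]$, and (8) equals (7) at $t=\frac23$.

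(iii) and (iv). Let $d$ be either tuple of Lemma 5. Let it be $L$-Lipschitz with margin $\eta_0\in(0,\frac12]$, and put $H=15+6L$. With $\Delta(\xi)=\max(0,\frac13-|\xi-\frac13|)$, define

$$\varphi(\xi)=-\gamma H\Delta(\xi)+\gamma\sum_{\iota=1}^K\Big[d_\iota\big(9-|\xi-100\iota-9|\big)-c_\iota\Big].$$

The summands are supported in the disjoint intervals $[0,\frac23]$ and $[100\iota-1,100\iota+19]$. Hence $\varphi$ is $\gamma H$-Lipschitz and has compact support in $[0,X)$. The set $P$ consists of $0$, $\pm\frac23$ and points $\pm(100\iota+x)$ with $-9\le x\le-1$, so $\varphi$ vanishes on $P$.

Let $u=\mathrm{id}+\varphi$. Then $D_u(\xi)=\varphi(|\xi|)/\gamma$, so $d^u=d$ on $[-27,9]$. The rows coming from rules are therefore at most $-\eta_0$.

For the rows (8), write $\tau=t-\frac23\in[-\frac53,\frac13]$. We have

$$\psi_u(t)=15\tau-15\gamma H\Delta(\tau)-H\Delta(|\tau|).$$

If $|\tau|\le\frac13$, then $\psi_u(t)\le-6L|\tau|$. The remaining part of each row is within $6L|\tau|$ of its value at $\tau=0$, so the row is at most $-\eta_0$. If $\tau\le-\frac13$, then $\psi_u(t)\le-5$ and the arguments of $d^u$ in (8) are at most $-1$. The row is then at most $4-5=-1$.

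So all rows are at most $-\eta_0$ on $[-1,1]$. For the first tuple, $\eta_0=\frac12$. For the second we take $L=4$, which gives $H=39$ and $-233\le\psi_u\le0$.

Finally, replace $\varphi$ by $\operatorname{sign}(\varphi)\max(|\varphi|-\vartheta,0)$ for a small $\vartheta>0$, and mollify at a sufficiently small scale. The result is admissible, has no larger Lipschitz constant, and is as uniformly close to $\varphi$ as we wish. The rows and $\psi_u$ are continuous in $u$ for the uniform norm. This gives (iii), and gives (iv) with $\eta=\eta_0/2$. □

*Proof of Theorem 7.* *Parameters.* Take an open interval on which $\sigma_0$ is $C^1$ and $|\sigma_0'|\ge(1-\varepsilon)s_0$. For a ramp, take one on which $\sigma_0'=s_0$. Choose rationals $w<\alpha<\beta$ in it. The derivative has constant sign there, so

$$m:=\frac{|\sigma_0(\beta)-\sigma_0(\alpha)|}{\beta-\alpha}\ge(1-\varepsilon)s_0.$$

Choose $y_-<w$ such that $\sigma_0$ is $C^1$ with $|\sigma_0'|\le\varepsilon m/2$ on $(-\infty,y_-)$. For a ramp, require $\sigma_0'=0$ there.

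Take $\gamma=1$. For rationals $\delta>0$ and $\nu\ne0$, set

$$u_\sigma(\xi)=\frac{\sigma(w+\delta\xi)-\sigma(w)}{\nu\delta},\qquad J=[w-\delta X,\,w+\delta X].\qquad(12)$$

As $\delta\to0$ and $\nu\to\sigma_0'(w)$, we have $u_{\sigma_0}\to\mathrm{id}$ uniformly on $[-X,X]$. By (9) we can fix $\delta$ and $\nu$ so that $J\subset(y_-,\alpha)$ and

$$\big|E_j[u_{\sigma_0}+\varphi]-E_j[\mathrm{id}+\varphi]\big|\le\tfrac18\qquad\text{for all }j,\ n,\ \varphi.\qquad(13)$$

Fix a rational $\kappa>8(\beta+1-y_-)$.

*The network.* The first layer has one neuron with pre-activation $w+\delta\ell_{ji}(t)$ for each pair $(j,i)$. It also has three constant neurons, with pre-activations $w$, $\alpha$ and $\beta$.

The second layer has one neuron for each row. Neuron $j$ puts weight $\kappa a_{ji}/(\nu\delta)$ on neuron $(j,i)$, and minus the sum of these weights on the neuron at $w$. For $R$ large, a positive rational weight on the neuron at $\beta$ makes its absolute row sum exactly $R$. That neuron outputs $\sigma_0(\beta)$ for every $\sigma\in\mathcal B(\sigma_0)$. A suitable rational bias therefore gives the pre-activation

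$$z_2^j(t)=\beta_j+\kappa\big(E_j[u_\sigma](t)+\tfrac18\big),\qquad \beta\le\beta_j\le\beta+1,\qquad(14)$$

where $\beta_j$ is independent of $n$ and of $\sigma\in\mathcal B(\sigma_0)$. Let $W_3=I$ and $b_3=0$. This is a two-bias family.

By (14) and the choice of $\kappa$,

$$E_j[u_\sigma](t)\le-\tfrac14\quad\Longrightarrow\quad z_2^j(t)<y_-.\qquad(15)$$

Proposition 6(i) and (13) now give $z_2^j(0)<y_-$ under $\sigma_0$, and hence under every $\sigma\in\mathcal B(\sigma_0)$. Thus $\mathcal Z\cap J=w+\delta P$. Since $\alpha,\beta\in\mathcal Z$, we also have $m\le s^\star\le s_0$, and so

$$(1-\varepsilon)C\le1+Rm\le C.\qquad(16)$$

For a ramp, $m=s_0$ and $C=1+Rm$.

*Accepted inputs.* Take $\varphi$ from Proposition 6(iii) and set

$$\sigma(y)=\sigma_0(y)+\nu\delta\,\varphi\big((y-w)/\delta\big).$$

This activation is faithful, equals $\sigma_0$ outside $J$, and has $u_\sigma=u_{\sigma_0}+\varphi$. By (13) and (15), all second-layer pre-activations stay below $y_-$ on $[-1,1]$. For $R\ge2/(\varepsilon m)$, formula (3) gives

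$$A(\sigma)\le1+\varepsilon Rm/2\le\varepsilon Rm\le\varepsilon C.$$

For a ramp it gives $A(\sigma)\le1$. Conversely, take any $\sigma\in\mathcal B(\sigma_0)$ and let $v$ be the $j$th coordinate vector. For $t$ near $0$, the unit atom at $z_2^j(t)<y_-$ meets no first-layer atom. So $A^\star\ge1$.

*The lower bound.* We claim that for $\sigma\in\mathcal B(\sigma_0)$,

$$A(\sigma)<1+Rm\quad\Longrightarrow\quad E_j[u_\sigma]<-\tfrac18\ \text{ on }[0,\tfrac23]\text{ for all }j.\qquad(17)$$

Suppose row $j$ reaches $-\frac18$ on $[0,\frac23]$. Then $z_2^j$ reaches $\beta$ by (14). Since $z_2^j(0)<\alpha$, its range on $[0,\frac23]$ contains $[\alpha,\beta]$.

Let $Y$ be the set of points in $(\alpha,\beta)$ where $\sigma$ is differentiable and $|\sigma'|\ge m$. It has positive measure, because $|\int_\alpha^\beta\sigma'|=m(\beta-\alpha)$. The function $z_2^j$ is Lipschitz on $[0,\frac23]$ and so maps null sets to null sets. Hence $z_2^j(t)\in Y$ for a set of $t\in[0,\frac23]$ of positive measure.

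Discard the finitely many $t$ at which two of the values $\ell_{ji}(t)$ coincide or one of them is zero. At each remaining $t$, the points $w+\delta\ell_{ji}(t)$, $w$, $\beta$ and $z_2^j(t)$ are distinct. When $v$ is the $j$th coordinate vector, they carry all the mass of $\mu_{t,v}$. There is no cancellation, so

$$\|\mu_{t,v}\|_{\mathrm{TV}}=1+R\,|\sigma'(z_2^j(t))|\ge1+Rm.$$

This proves (17).

If $A(\sigma)<1+Rm$, then (17) and Proposition 6(ii) show that the continuous tuple $d^{u_\sigma}$ has margin $\frac18$ on $[0,1]$. Lemma 4 gives $n\in\mathsf{Acc}$. With (16) this proves (ii). For a ramp, Proposition 1 supplies the matching bound $A^\star\le C$. □

*Proof of Theorem 8.* Take $J$ from (12). It lies between the points $z_2^j(0)$ and $\beta$ of $\mathcal Z$. By (16), every improving $\sigma$ satisfies the hypothesis of (17).

(i) Apply Lemma 4 at the last configuration of the run. It gives $\xi\in(0,X)$ with $D_{u_\sigma}(\xi)\le-\Lambda^{T(n)}/8$, and therefore

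$$|\sigma(w+\delta\xi)+\sigma(w-\delta\xi)-2\sigma(w)|\ge|\nu|\,\delta\,\Lambda^{T(n)}/8.$$

The left side is at most each of $4\|\sigma\|_{L^\infty(J)}$, $2\delta X\|\sigma'\|_{L^\infty(J)}$ and $(\delta X)^2\|\sigma''\|_{L^\infty(J)}$.

(ii) Let $\Phi_n$ be the following statement: there is a continuous piecewise polynomial $u$ on $[-X,X]$, with at most $k(n)$ pieces of degree at most $k(n)$ and with $u(0)=0$, whose rows are all at most $-\frac18$ on $[0,\frac23]$.

This is a first-order sentence over the ordered field of reals, with the breakpoints and coefficients as variables. It is computable from $n$, so its truth is decidable by Tarski's theorem [14]. By Proposition 6(ii) and Lemma 4, $\Phi_n$ implies $n\in\mathsf{Acc}$. If (ii) failed, (17) would make $\Phi_n$ true for all but finitely many $n\in\mathsf{Acc}$. Then $\mathsf{Acc}$ would be decidable, a contradiction. □

*Proof of Corollary 9.* Use the network of Theorem 7 with $w=1$, $\alpha=2$, $\beta=3$ and $y_-=-1$, and prepend an output that is constantly $1$. If $n\in\mathsf{Acc}$, the activation constructed above makes all other outputs vanish on $[-1,1]$.

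Otherwise, Proposition 6(ii) and Lemma 4 show that for every $\sigma\in\mathcal B(\sigma_0)$ some row exceeds $-\frac18$ at some input. By (14) and continuity, $z_2^j$ takes the value $3$ at some input. The corresponding logit is $\sigma(3)=3$. □

*Proof of Corollary 10.* For a fixed number of pieces, the question is a first-order sentence over the reals. The essential supremum is expressible because a semialgebraic subset of $\mathbb R$ is null exactly when it has empty interior. Trying each number of pieces in turn shows that the problem is r.e.

For hardness, use the ReLU family of Theorem 7. If $n\notin\mathsf{Acc}$, no such $\sigma$ exists. If $n\in\mathsf{Acc}$, replace the constructed activation on $J$ by its linear interpolant on a fine grid containing $\mathcal Z\cap J$ and the endpoints of $J$. The strict inequalities $z_2^j<y_-$ persist on the compact interval $[-1,1]$, so $A=1<C$. □

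*Proof of Theorem 11.* *The network.* Take a positive rational $\gamma\le\varepsilon/39$. Use (12) with $w=\nu=1$ and $\delta=1/(4X)$, so that $J=[\frac34,\frac54]$ and $u_{\mathrm{ReLU}}=\mathrm{id}$.

The first layer consists of the neurons $1+\delta\ell_{ji}(t)$ and two constant neurons at $1$ and $2$. These include the neurons needed to form $\psi_{u_\sigma}$. The second-layer pre-activations are

$$z^j(t)=\rho\,E_j[u_\sigma](t),\qquad z^+(t)=-\rho\,\psi_{u_\sigma}(t),\qquad z^\circ=5\rho.$$

The rational $\rho\in(0,\frac1{500}]$ is chosen so small that the weights realizing each of these have absolute sum at most $\varepsilon$. In addition, give every second-layer neuron weight $R$ on the neuron at $2$, and add $-2R$ to its bias. These additions cancel for every $\sigma\in\mathcal B(\mathrm{ReLU})$.

The outputs are the $\sigma(z^j)$ and one last output, $\frac12\big(\sigma(z^+)-\sigma(z^\circ)\big)$. By Proposition 6(i), $\mathcal Z$ consists of the negative numbers $z^j(0)$, the points $5\rho$, $10\rho$ and $2$, and the set $1+\delta P$. Hence $s^\star=1$, $\|W_3\|_\infty=1$ and $R+1\le C\le R+2$.

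*(i)* Let $\eta$ be given by Proposition 6(iv), and put

$$h=\min\{\rho\eta/3,\ \rho\varepsilon/(2R)\}.$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2h]$ and to $1$ on $[-h,\infty)$. Put $h'=\int_{-2h}^0\chi\le2h$. Let $b\le1/\rho$ be a smooth probability density supported in $(0,4\rho)$, and define

$$\sigma_h(y)=\int_{-\infty}^y(\chi-h'b).$$

Then $\sigma_h=\mathrm{ReLU}$ outside $(-2h,4\rho)$, and $|\sigma_h-\mathrm{ReLU}|\le2h\le\varepsilon$. Also $0\le\sigma_h'\le1$ everywhere, and $\sigma_h'\ge1-\varepsilon/R$ on $[-h,\infty)$.

Take $\varphi$ from Proposition 6(iv) with $\zeta=h/\rho$, and set

$$\sigma(y)=\sigma_h(y)+\delta\,\varphi\big((y-1)/\delta\big).$$

The second term is supported in $J$, where $\sigma_h$ is the identity. Its slope is at most $\varepsilon$ in modulus, and its size is at most $\varepsilon/4$. We have $u_\sigma=\mathrm{id}+\varphi$, so on $[-1,1]$

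$$z^j\le-3h,\qquad -h\le z^+\le\tfrac12.$$

In particular $\sigma$ equals ReLU near every point of $\mathcal Z$, and it is $\varepsilon$-tame.

By convexity it suffices to bound $\|\mu_{t,v}\|_{\mathrm{TV}}$ for coordinate vectors $v$. For output $j$ we have $\sigma'(z^j)=0$, so the total variation is $1$. For the last output, the second layer contributes at most $1$. The neuron at $2$ contributes $\frac R2|\sigma'(z^+)-1|\le\varepsilon/2$, and the other first-layer neurons contribute at most $\varepsilon/2$ together. Thus $A(\sigma)\le1+\varepsilon$.

*(ii)* Let $n\in\mathsf{Rej}$ and $\sigma\in\mathcal B(\mathrm{ReLU})$, and write $A=A(\sigma)$. By Proposition 6(ii) and Lemma 4 with $\eta=0$, some $z^j$ is positive at some point of $[\frac12,\frac23]$. Since $z^j(0)<0$, its range on $[0,\frac23]$ contains an interval $(0,y_0)$ with $0<y_0\le10\rho$. The range of $z^+$ contains $(0,10\rho)$, because $z^+(0)=10\rho$ and $z^+(\frac23)=0$.

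When $z^j(t)=y\in(0,y_0)$, the measure for output $j$ gives the point $2$ the mass $R\sigma'(y)$. When $z^+(t)=y\in(0,10\rho)$, the measure for the last output gives it the mass $\frac R2(\sigma'(y)-\sigma'(5\rho))$. Lipschitz maps send null sets to null sets, so

$$|\sigma'|\le\frac AR\ \text{ a.e. on }(0,y_0),\qquad |\sigma'-\sigma'(5\rho)|\le\frac{2A}R\ \text{ a.e. on }(0,10\rho).$$

It follows that $|\sigma'(5\rho)|\le3A/R$, and then that $|\sigma'|\le5A/R$ almost everywhere on $(0,10\rho)$. The mean of $\sigma'$ on $(5\rho,10\rho)$ is $1$, since both endpoints lie in $\mathcal Z$. Hence $A\ge R/5$.

Finally, suppose an algorithm approximated the infimum within a factor $M$. On the family with $R>10M^2$, its answer would be below $2M$ for $n\in\mathsf{Acc}$ and above $2M$ for $n\in\mathsf{Rej}$. This contradicts Lemma 3. □
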